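# Beyond the Effective Dimension: Sharp Rates for Single- and Multi-task Pure Exploration in Incoherent Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to find the best pair of arms in an incoherent low-rank bilinear bandit. The natural guess, the number of parameters divided by the squared gap $\Delta^2$, is too small by a power of the rank. For one task with dimensions $d_1,d_2$ and rank $r$, the minimax sample complexity is
$$\min\{d_1d_2,\ (d_1+d_2)r+r^{3/2}\sqrt{d_1d_2}\}/\Delta^2 .$$
For $M$ diverse tasks that share $k$-dimensional representations of $d$-dimensional arms, with $r^{3/2}\ll k\ll\min\{d,M\}$, it is
$$\big(Mkr^{3/2}+kr^{5/4}\sqrt{Md}+dkr^{1/2}\big)/\Delta^2 .$$
The middle term shows that the costs of learning the representation and of solving the tasks do not simply add. We also determine how both rates fall to the parameter count as the singular values grow. The upper bounds come from a polynomial-time design for arbitrary finite arm sets. The lower bounds hold for all adaptive algorithms.

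## 1 Introduction

A bilinear bandit (Jun et al., 2019) has a left arm set $\mathcal X\subset\mathbb R^{d_1}$ and a right arm set $\mathcal Z\subset\mathbb R^{d_2}$. Pulling the pair $(x,z)$ returns $F(x,z)=x^\top\Theta z$ plus noise, where $\Theta$ is unknown and has rank at most $r$. In pure exploration the learner must name the best pair after as few pulls as possible, as when drugs are screened against proteins.

Mukherjee, Xie, Hanna and Nowak (2023) introduced a multi-task version of this problem. Task $m\in[M]$ has mean reward
$$F_m(x,z)=x^\top B_1A_mB_2^\top z. \tag{1}$$
The unknown feature extractors $B_i\in\mathbb R^{d_i\times k_i}$ are shared, and each $A_m$ has rank at most $r$. They state sample complexities with leading terms $(d_1+d_2)r/\Delta^2$ for one task and $M(k_1+k_2)r/\Delta^2$ for many. Methods that ignore the rank have leading terms $d_1d_2/\Delta^2$ (Fiez et al., 2019) and $Mk_1k_2/\Delta^2$ (Du et al., 2023).

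Such a gain requires an assumption. With standard basis arms and $\Theta=\Delta e_ie_j^\top$, the learner faces an unstructured search among $d_1d_2$ pairs. Incoherence is the usual way to exclude this example, and without noise it does reduce the cost to the parameter count, up to logarithms (Chen, 2015; Hariri, 2026).

With noise, entrywise guarantees linear in $d_1+d_2$ are known, with polynomial factors in the rank and the condition number (Shah et al., 2020; Sam et al., 2023; Jedra et al., 2024; Stojanovic et al., 2024). The lower bounds we know of reveal one factor of $\Theta$ or use only $r$ distinct rows, and they do not exceed the parameter count (Xi et al., 2024; Lee et al., 2023). This leaves two questions.

> **1) For an incoherent task, is the sample complexity governed by the effective dimension $(d_1+d_2)r$?**
>
> **2) For many diverse tasks, is it the cost of learning the representation plus the cost of solving each task in that representation?**

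Both answers are negative. Our contributions are as follows.

**1)** We find the single-task rate as a function of both dimensions, the rank, the gap and the smallest singular value (Theorem 1). For $d_1=d_2=d$ the worst case is $\min\{d^2,dr^{3/2}\}/\Delta^2$. Low rank therefore stops helping at $r=d^{2/3}$.

**2)** We find the multi-task rate (Theorem 2). It can exceed the total parameter count, divided by $\Delta^2$, by a factor $r^{3/4}$.

**3)** We give an algorithm, CRED (cross design), that attains both rates without any bound on the condition numbers of the individual tasks. Within a phase, it fixes all pulls before seeing any reward.

CRED builds on skeleton approximation (Goreinov et al., 1997). Random anchors appear in Sam et al. (2023), and Stojanovic et al. (2024) sample the intersection of the anchors more heavily than the rest. Our lower bounds adapt the Forrelation problem (Aaronson and Ambainis, 2015) and its analysis through low-order derivatives (Raz and Tal, 2019), Gaussian interpolation (Bansal and Sinha, 2021) and martingale bounds for noisy decision trees (Girish et al., 2021).

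**Preliminaries:** Arm sets are finite, and $r\le k_i\le d_i$. Noise is independent, centered and 1-sub-Gaussian; in the lower bounds it is $N(0,1)$. An instance has gap $\Delta\in(0,1]$ if, in every task, the best pair beats all other pairs by at least $\Delta$.

As in Du et al. (2023), the learner chooses which task to pull, and we count all pulls. Our upper bounds use this freedom. Our lower bounds also cover learners that pull all tasks in lockstep.

The learner knows reference distributions $\pi_X,\pi_Z$ on the arm sets, for example the uniform ones. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $F(I,J)$ for the submatrix indexed by lists $I,J$. The letters $c,C$ denote absolute constants. The notation $\widetilde O_\mu$ hides a polynomial in the incoherence $\mu$ and in $\log(Md_1d_2|\mathcal X||\mathcal Z|/(\delta\Delta))$.

## 2 Pure Exploration in a Single Incoherent Task

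**Assumption 1 (Incoherence).** For known $r$, $\mu\ge1$ and $S\ge0$, the mean reward is $F(x,z)=\sum_i s_iu_i(x)v_i(z)$, with at most $r$ terms. The $u_i$ are orthonormal in $L^2(\pi_X)$, and the $v_i$ are orthonormal in $L^2(\pi_Z)$. Each $s_i$ is positive and at least $S$. For all arms, $\sum_iu_i(x)^2\le\mu r$ and $\sum_iv_i(z)^2\le\mu r$.

Taking $S=0$ imposes no spectral condition. The price above the parameter count is governed by
$$R(\epsilon)=\max\Big\{1,\ \min\Big\{r,\ \frac{\epsilon^2}{rS^2}\Big\}\Big\},$$
which equals $r$ when $S=0$. For blocks of $P_1,\dots,P_j$ parameters, define
$$\Psi_R(P_1,\dots,P_j)=\max_{\emptyset\ne T\subseteq[j]}R^{1-1/|T|}\Big(\prod_{i\in T}P_i\Big)^{1/|T|}.$$

CRED runs in phases. A phase with accuracy $\epsilon$ and confidence $\delta'$ uses
$$R=R(\epsilon),\qquad \gamma=\epsilon/\sqrt R,\qquad \ell=\lceil C\log(2\mu Md_1d_2|\mathcal X||\mathcal Z|/\delta')\rceil .$$
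To *measure an array at level $\tau$* is to average $\lceil2\ell/\tau^2\rceil$ fresh pulls of each entry. Block $i$ is measured at level $\tau_i=\epsilon\sqrt{P_i/\Psi_R}$. Expanding the product below, each term is at most $\epsilon$ by the definition of $\Psi_R$. Hence
$$\gamma\prod_{i=1}^j(1+\tau_i/\gamma)\le2^j\epsilon. \tag{2}$$

### 2.1 Inverting the Core (Stage 1 of a phase)

Draw lists $I$ and $J$ of $L=\lceil8\mu r\ell\rceil$ independent *anchors* from $\pi_X$ and $\pi_Z$. The *core* is $G=F(I,J)$. We compute $K=\mathrm{Invert}(G,r)$ by the following routine, stated for any $L\times L$ array of rank at most $h$.

**Invert$(G,h)$.** Put $\sigma=\gamma\sqrt h$. Take measurements $\widehat G_0,\dots,\widehat G_\ell$ of $G$ at level $c\sigma/\sqrt L$. Let $K_0$ be the pseudoinverse of $\widehat G_0$ after discarding its singular values below $\sigma/2$. Return $K_\ell$, where
$$K_t=K_0-K_0(\widehat G_t-\widehat G_0)K_{t-1}.$$
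This is a Neumann series with fresh data in each factor, as in Agarwal et al. (2017).

### 2.2 Measuring the Cross (Stage 2 of a phase)

One can compute in polynomial time a list $\bar X$ of at most $12d_1$ left arms such that every $x\in\mathcal X$ is a combination of them with coefficient vector $w_x$, where $|w_x|\le1$ (Hazan and Karnin, 2016). Define $\bar Z$ and $w_z$ likewise.

With $(P_1,P_2)=(d_1r,d_2r)$, measure $F(\bar X,J)$ at level $\tau_1$ and $F(I,\bar Z)$ at level $\tau_2$. Combining these measurements with $w_x$ and $w_z$ gives estimates $\hat a_x$ of $F(x,J)^\top$ and $\hat b_z$ of $F(I,z)$.

> **Algorithm 1: CRED.** For phases $j=1,2,\dots$, with $\epsilon=2^{-j}$ and $\delta'=\delta/(2j^2)$:
> 1. If $r\sqrt R>\sqrt{d_1d_2}$, measure $F(\bar X,\bar Z)$ at level $\epsilon$ and extend bilinearly to get $\widehat F$.
> 2. Otherwise run Stages 1 and 2, and set $\widehat F(x,z)=\hat a_x^\top K\hat b_z$.
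> 3. If one pair leads all others in $\widehat F$ by more than $2C_1\epsilon$, output it. Here $C_1$ is an absolute constant.

### 2.3 Sample Complexity for a Single Task

**Theorem 1.** Let $R=R(\Delta)$ and
$$N_1=\frac{\min\{d_1d_2,\ (d_1+d_2)r+r\sqrt{Rd_1d_2}\}}{\Delta^2}.$$

(a) Under Assumption 1, with probability at least $1-\delta$, CRED returns the best pair after $\widetilde O_\mu(N_1)$ pulls.

(b) Let $\ell=\log(1000d_1d_2)$, $\min\{d_1,d_2\}\ge C(r+\ell)$ and $\mu\ge C\ell$. Take standard basis arms and uniform reference distributions. Every algorithm with at most $cN_1/\ell^C$ pulls errs with probability at least $1/2$ on some instance that has gap $\Delta$ and satisfies Assumption 1.

**Discussion 1.** Up to constants, and below the cap $d_1d_2/\Delta^2$,
$$N_1=\frac{(d_1+d_2)r}{\Delta^2}+\frac{\sqrt{d_1d_2r}}{\Delta\max\{S,\Delta/r\}}.$$
For $d_1=d_2$, the effective dimension gives the right rate when $\Delta\lesssim\sqrt rS$. This threshold is the root mean square reward of a task with $r$ singular values equal to $S$.

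The failure does not come from poor conditioning. For $d_1=d_2=d$, $r=\sqrt d$, $S=0$ and $\Delta=\sqrt r/d$, our hard instances have constant incoherence, constant condition number, $\|\Theta\|_F\asymp1$ and $\sigma_r(\Theta)\asymp r^{-1/2}$. On these instances, the bound stated in Theorem 1 of Mukherjee et al. (2023) is too small by a factor $\sqrt r$, up to logarithms.

**Proof (Overview) of Theorem 1:** **Step 1 (Product of errors):** The error of $\hat a_x^\top K\hat b_z$ includes the product of the errors in $\hat a_x$ and $\hat b_z$, which has size $\tau_1\tau_2/\gamma$. Inequality (2) controls it (Appendix A.2).

**Step 2 (A hidden correlation):** We draw Gaussian factors and correlate one row with one column. Their pair becomes the best, although each factor alone keeps its distribution.

**Step 3 (Adaptivity does not help):** The correlation affects the learner only through mixed second derivatives of its output probabilities. A martingale inequality bounds these for every adaptive algorithm (Appendices A.3 and A.4).

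## 3 Pure Exploration with a Shared Representation

We now consider model (1), with every task satisfying Assumption 1.

**Assumption 2 (Diverse tasks).** The features $\phi(x)=B_1^\top x$ and $\psi(z)=B_2^\top z$ have dimensions at most $k_1$ and $k_2$. They are normalized to have identity second moments under $\pi_X$ and $\pi_Z$. With $s_*=\max_m\|A_m\|$,
$$\Gamma_1:=\frac1M\sum_mA_mA_m^\top\succeq\frac{rs_*^2}{\mu k_1}I,\qquad \frac1M\sum_mA_m^\top A_m\succeq\frac{rs_*^2}{\mu k_2}I.$$

This is the two-sided form of the second-moment condition of Du et al. (2023). Its scale is natural because $\operatorname{tr}\Gamma_1\le rs_*^2$. Mukherjee et al. (2023) instead impose a condition on the mean of the task matrices.

Factoring $A_m$ writes each task as a product of four matrices. The corresponding blocks have sizes
$$(P_1,P_2,P_3,P_4)=(d_1k_1,\ Mk_1r,\ Mk_2r,\ d_2k_2).$$

### 3.1 Measuring the Shared Features (Stage 1 of a phase)

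Let $L_1=\lceil12\mu Lk_1/r\rceil$. Draw a list $I_1$ of $L_1$ left arms from $\pi_X$. Draw a list $J_1$ of $L_1$ columns $(m,z)$, with $m$ uniform and $z\sim\pi_Z$. Write $F(x,(m,z))=F_m(x,z)$.

Compute $K^{(1)}=\mathrm{Invert}(F(I_1,J_1),k_1)$. Measure $F(\bar X,J_1)$ at level $\tau_1$ to obtain estimates $\hat g_x$ of $F(x,J_1)^\top$. Treat the right side symmetrically, at level $\tau_4$.

### 3.2 Measuring Each Task (Stage 2 of a phase)

Draw anchors $I,J$ as in Section 2.1. For each task, compute $K^{[m]}=\mathrm{Invert}(F_m(I,J),r)$ and take a measurement $\widehat Y_m$ of $F_m(I_1,J)$ at level $\tau_2$. Set
$$\hat a_{m,x}^\top=\hat g_x^\top K^{(1)}\widehat Y_m .$$
Construct $\hat b_{m,z}$ symmetrically, at level $\tau_3$. The final estimate is $\widehat F_m(x,z)=\hat a_{m,x}^\top K^{[m]}\hat b_{m,z}$. Multi-task CRED stops when every task passes the test in line 3 of Algorithm 1.

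### 3.3 Sample Complexity for Many Tasks

**Theorem 2.** Let $R=R(\Delta)$.

(a) Under Assumptions 1 and 2, with probability at least $1-\delta$, CRED returns the best pair of every task after
$$\widetilde O_\mu\left(\frac{\Psi_R(d_1k_1,Mk_1r,Mk_2r,d_2k_2)+R(Mr^2+k_1^2+k_2^2)}{\Delta^2}\right)\text{ pulls.}$$

(b) Let $d_1=d_2=d$, $k_1=k_2=k$, $\ell=\log(1000Md^2)$ and $\mu\ge C\ell$. Suppose that
$$C\ell\,r\sqrt R\le k\le\min\{d,M\}/(C\ell^2).$$
Then the bound in (a) is $\widetilde O_\mu(N_M)$, where
$$N_M=\frac{\sqrt R\,Mkr+R^{3/4}k\sqrt{Mdr}+\sqrt R\,dk}{\Delta^2}.$$
Conversely, there are arm sets and reference distributions for which every algorithm with at most $cN_M/\ell^C$ pulls errs with probability at least $1/2$ on some instance that has gap $\Delta$ and satisfies both assumptions.

**Discussion 2.** Take $S=0$, so that $R=r$. For $M\ge d$, the cost per task is $kr^{3/2}/\Delta^2$. The middle term dominates when $d/r^{3/2}<M<d/r^{1/2}$. At $M=d/r$ it exceeds each of the other terms by a factor $r^{1/4}$. When $\Delta\le\sqrt rS$, the rate is instead the parameter count $(Mkr+dk)/\Delta^2$.

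**Proof (Overview) of Theorem 2:** **Step 1 (Composition):** Applying the single-task error bound twice gives the product in (2) with four factors (Appendix A.5).

**Step 2 (Outer terms):** These follow by combining independent hard single-task instances.

**Step 3 (Middle term):** We hide a correlation among one left arm, one right arm and the two factors of one task. Interpolating in the task factors and then integrating by parts in the arm features reduces its effect to derivatives of order at most four (Appendix A.6).

## 4 Conclusions and Future Directions

Locating the best pair can cost more than the parameter count suggests, because it can require detecting an alignment among factors that are each poorly estimated. Theorems 1 and 2 give this cost up to logarithmic factors when $\mu$ is polylogarithmic. Since CRED estimates every mean reward, the same rates hold for active entrywise estimation.

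Three questions remain open here: the sharp dependence on $\mu$, a matching multi-task lower bound for unequal sides or for $k<r\sqrt R$, and the rate when all tasks must be pulled equally often.

## A Appendix

### A.1 Probability Tools

**(T1) Matrix Chernoff bound (Tropp, 2012).** Let $Y_i$ be independent positive semidefinite $h\times h$ matrices with $\|Y_i\|\le b$. If $\sum\mathbb EY_i\succeq aI$, then $\sum Y_i\succeq aI/2$ except with probability $he^{-a/(8b)}$. If $\sum\mathbb EY_i\preceq aI$, then $\sum Y_i\preceq2aI$ except with the same probability.

**(T2) Random matrices (Vershynin, 2018, Theorems 4.4.5 and 4.6.1).** An $L\times L$ matrix with independent centered $\tau$-sub-Gaussian entries has norm at most $C\tau(\sqrt L+\sqrt\ell)$, except with probability $2e^{-\ell}$. If $a\ge C(b+\ell)$, an $a\times b$ matrix of independent standard Gaussians or signs has all singular values in $[0.9\sqrt a,1.1\sqrt a]$, except with probability $e^{-2\ell}$.

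**(T3) Burkholder–Davis–Gundy inequality (Barlow and Yor, 1982).** A continuous local martingale $Y$ with $Y_0=0$ satisfies $\|\sup_t|Y_t|\|_{L^p}\le C\sqrt p\,\|\langle Y\rangle_\infty^{1/2}\|_{L^p}$ for $p\ge2$.

**(T4) Gaussian interpolation (Vershynin, 2018, Section 7.2).** Let $(g,g')$ be jointly Gaussian with standard marginals and cross-covariance $t\,\Xi$. If $H$ is smooth with polynomially bounded derivatives, then $\frac d{dt}\mathbb EH=\sum_{i,i'}\Xi_{ii'}\,\mathbb E\,\partial_{g_i}\partial_{g'_{i'}}H$.

**(T5) Whitening.** Let $F(x,z)=s\,u_x^\top v_z$, where the factors have invertible second moments $\Sigma,\Sigma'$. Then the $s_i$ in Assumption 1 are the singular values of $s\Sigma^{1/2}\Sigma'^{1/2}$. The two sums bounded there equal $u_x^\top\Sigma^{-1}u_x$ and $v_z^\top\Sigma'^{-1}v_z$.

### A.2 Single-Task Upper Bound

Fix a phase. "With high probability" (w.h.p.) means that the failure probability is $e^{-\ell}$ times a fixed polynomial in $\ell,\mu,M,d_1,d_2,|\mathcal X|,|\mathcal Z|$. Our choice of $\ell$ makes the total at most $\delta'$.

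A random vector $e$ *has level $\tau$* if, for each fixed $w$, we have $|e^\top w|\le\tau|w|$ w.h.p. The error $E$ of an array measured at level $\tau$ satisfies $|w^\top Ew'|\le\tau|w||w'|$, for fixed $w,w'$, except with probability $2e^{-\ell}$.

**Lemma 1 (Anchors).** Under Assumption 1, the following holds w.h.p. The core $G=F(I,J)$ has $\|G\|\le2L\max_is_i$, and its nonzero singular values are at least $rS$. For all $x,z$ there are vectors $p_x,q_z$ of norm at most one with
$$F(x,J)=p_x^\top G,\qquad F(I,z)=Gq_z,\qquad F(x,z)=p_x^\top Gq_z.$$

*Proof.* Let $U$ have rows $u(x)=(u_i(x))_i$ for $x\in I$, and define $V$ likewise. Then $G=U\operatorname{diag}(s)V^\top$. By (T1), the eigenvalues of $U^\top U$ and $V^\top V$ lie in $[L/2,2L]$. This gives the singular value bounds. Take $p_x=U(U^\top U)^{-1}u(x)$. Then $U^\top p_x=u(x)$ and $|p_x|^2\le2\mu r/L\le1$. Define $q_z$ in the same way. ∎

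**Lemma 2 (Cross estimate).** Let $G$ be $L\times L$ of rank at most $h$, where $L\ge\max\{h,\ell\}$ and $h\le4^\ell$. Let $K=\mathrm{Invert}(G,h)$, and fix $p,q$ of norm at most one. Suppose that $K,e,e'$ are independent, and that $e,e'$ have levels $\tau,\tau'$. Then w.h.p.
$$\big|(G^\top p+e)^\top K(Gq+e')-p^\top Gq\big|\le\beta+C\gamma(1+\tau/\gamma)(1+\tau'/\gamma).$$
Here $\beta=0$ if all nonzero singular values of $G$ are at least $\sigma=\gamma\sqrt h$, and $\beta=\sigma$ otherwise.

*Proof.* Put $D=G-\widehat G_0$ and $E_t=\widehat G_t-G$. By (T2), these all have norm at most $\sigma/8$ w.h.p. Hence $K_0$ has rank at most $h$, and
$$\|K_0\|\le2/\sigma,\qquad \|DK_0\|\le1/4,\qquad \|GK_0\|,\|K_0G\|\le5/4.$$
Since $\|\widehat G_t-\widehat G_0\|\le\sigma/4$, induction gives $\|K_t\|\le4/\sigma$ and $\|K_tG\|,\|GK_t\|\le5/2$. The range of $K_t$ lies in that of $K_0$. Therefore $\|K\|_F\le4\sqrt h/\sigma=4/\gamma$.

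*The limit of the recursion.* Write $G$ in blocks in the singular bases of $\widehat G_0$, with the retained directions first. Then
$$\|G_{11}^{-1}\|\le\frac8{3\sigma},\qquad \|G_{12}\|,\|G_{21}\|\le\frac\sigma8,\qquad \|G_{22}\|\le\frac{5\sigma}8.$$
The matrix $K_*=\operatorname{diag}(G_{11}^{-1},0)$ satisfies $K_*=K_0-K_0DK_*$ and $\|K_*G\|\le4/3$. The only possibly nonzero block of $G-GK_*G$ is $G_{22}-G_{21}G_{11}^{-1}G_{12}$, whose norm is at most $\sigma$. If all nonzero singular values of $G$ are at least $\sigma$, then exactly $\operatorname{rank}G$ directions are retained and this block vanishes. Thus $\|G-GK_*G\|\le\beta$.

*The distance to the limit.* Unrolling the recursion gives
$$K-K_*=(-K_0D)^\ell K_0DK_*-\sum_{t=1}^\ell(-K_0D)^{\ell-t}K_0E_tK_{t-1}.$$
Multiply by $p^\top G$ on the left and $Gq$ on the right. The first term is at most $4^{-\ell}\sigma\le\gamma$. The $t$-th summand is $w^\top E_tw'$, where $w,w'$ depend only on earlier measurements and $|w||w'|\le4\cdot4^{t-\ell}$. The level of $E_t$ is at most $\gamma$. Hence $|p^\top(GKG-G)q|\le\beta+C\gamma$ w.h.p.

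*The remaining terms.* By independence, w.h.p. $|e^\top KGq|\le3\tau$, $|p^\top GKe'|\le3\tau'$ and $|e^\top Ke'|\le\tau|Ke'|$. Applying the level of $e'$ to each row of $K$ gives $|Ke'|\le\tau'\|K\|_F\le4\tau'/\gamma$. ∎

**Proof of Theorem 1(a).** Line 1 of the algorithm has error at most $\epsilon$ w.h.p. and costs $\widetilde O(d_1d_2/\epsilon^2)$.

For line 2, condition on anchors satisfying Lemma 1. The errors of $\hat a_x,\hat b_z$ have levels $\tau_1,\tau_2$. If $R=r$, then $\sigma=\epsilon$. Otherwise $\sigma\le rS$. In both cases $\beta\le\epsilon$. Lemma 2 and (2) give $\max|\widehat F-F|\le C_1\epsilon$ w.h.p.

The cross costs $\widetilde O_\mu(\Psi_R(d_1r,d_2r)/\epsilon^2)$, and the core costs $\widetilde O_\mu(Rr^2/\epsilon^2)$. In line 2 we have $Rr^2\le r\sqrt{Rd_1d_2}\le d_1d_2$, so the core is absorbed.

With probability $1-\delta$, all phases are accurate. Any output is then correct, and the algorithm stops once $4C_1\epsilon<\Delta$. Both $R(\epsilon)/\epsilon^2$ and $1/\epsilon^2$ are nonincreasing in $\epsilon$, so the cost bound for this phase covers each earlier one. This phase has $\epsilon\asymp\Delta$ and $R(\epsilon)\le R(\Delta)$. ∎

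### A.3 Limits of Adaptive Sampling

Consider a finite set $\mathcal A$ of actions with mean vector $\theta$ and $N(0,1)$ noise. Let $\ell\ge\max\{2,\log|\mathcal A|\}$.

**Lemma 3 (Derivative bound).** Suppose an algorithm makes boundedly many pulls, and always makes at most $n_i$ of them in $\mathcal G_i\subseteq\mathcal A$. The sets $\mathcal G_i$ may overlap or coincide. Let $f(\theta)$ be the probability of an event determined by its run. For $j\le4$, every $\theta$ and every array $w$,
$$\Big|\sum_{a_1\in\mathcal G_1,\dots,a_j\in\mathcal G_j}w_{a_1\dots a_j}\,\partial_{a_1}\cdots\partial_{a_j}f(\theta)\Big|\le C\ell^{j/2}\max|w|\prod_{i=1}^j\sqrt{n_i}.$$

*Proof.* Realize the noise of each pull as a unit-time increment of a Brownian motion $b$. Let $a(t)$ be the action being pulled at time $t$. For $h\in\mathbb R^{\mathcal A}$, let $Z_t(h)$ solve $dZ=Z\,h_{a(t)}\,db$ with $Z_0=1$, stopped when the algorithm stops. Its final value is the likelihood ratio, so $f(\theta+h)=\mathbb E_\theta[\mathbf 1_{\text{event}}Z_\infty(h)]$.

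The sum in the statement is therefore at most $\mathbb E|Y_\infty|$, where
$$Y_t=\sum w_{a_1\dots a_j}\,\partial_{a_1}\cdots\partial_{a_j}Z_t(0).$$
Differentiating the equation for $Z$ gives
$$dY=\sum_{i=1}^j\mathbf 1\{a(t)\in\mathcal G_i\}\,Y^{i,a(t)}\,db.$$
Here $Y^{i,a}$ is the process of order $j-1$ whose array is $w$ with its $i$-th index fixed to $a$.

The $i$-th integral has quadratic variation at most $n_i\max_a\sup_t|Y^{i,a}_t|^2$. Using (T3) and $|\mathcal A|^{1/\ell}\le e$,
$$\big\|\sup_t|Y_t|\big\|_{L^\ell}\le C\sqrt\ell\sum_i\sqrt{n_i}\,\max_a\big\|\sup_t|Y^{i,a}_t|\big\|_{L^\ell}.$$
Induct on $j$. A process of order zero is a single entry of $w$. ∎

Integrating the case $j=1$ along a segment shows that, if $\theta$ and $\theta'$ differ only on $\mathcal G_i$,
$$|f(\theta)-f(\theta')|\le C\sqrt{\ell n_i}\,\max_a|\theta_a-\theta'_a|. \tag{3}$$

We apply Lemma 3 in the following setting. There is a set $\Omega$ of candidate best actions, a null prior $\mathbb Q_0$, and a prior $\mathbb Q_\omega$ for each $\omega\in\Omega$. The algorithm makes at most $n$ pulls, and its output contains at most one percent of $\Omega$.

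Choose at most five families of sets $\mathcal G_i(\omega)$. Suppose each action lies in $\mathcal G_i(\omega)$ for at most a fraction $\eta_i$ of the candidates, and set the budget $n_i=500\eta_in$. Let $f_\omega(\theta)$ be the probability that the algorithm respects all these budgets and does not output $\omega$. Lemma 3 applies to $f_\omega$, since we may halt the algorithm just before it exceeds a budget.

**Lemma 4 (Planting).** Suppose $|\mathbb E_{\mathbb Q_\omega}f_\omega-\mathbb E_{\mathbb Q_0}f_\omega|\le0.01$ for all $\omega$. If $\omega$ is uniform and $\theta\sim\mathbb Q_\omega$, the algorithm outputs $\omega$ with probability at most $0.03$.

*Proof.* Under $\mathbb Q_0$ the run is independent of $\omega$. By Markov's inequality, each budget is exceeded with probability at most $1/500$. So $\mathbb E_{\mathbb Q_0}f_\omega$ averages at least $0.98$ over $\omega$, and $\mathbb E_{\mathbb Q_\omega}f_\omega$ averages at least $0.97$. ∎

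### A.4 Single-Task Lower Bound

Theorem 1(b) follows from the next statement, which we reuse for many tasks.

**Proposition 5.** Let $\ell\ge\log(1000d_1d_2)$ and $\min\{d_1,d_2\}\ge C(r+\ell)$. There is a prior on matrices $F=sUV^\top$, where $U$ and $V$ have $r$ columns, with two properties.

1. Except with probability $e^{-\ell}$, the instance has gap $\Delta$ and satisfies Assumption 1 with $\mu=C\ell$. Moreover $\max_is_i\le C\sqrt\ell\,s$, and $U^\top U/d_1,\ V^\top V/d_2\succeq I/2$.
2. Every algorithm with at most $cN_1/\ell^C$ pulls finds the best pair with probability at most $0.1$.

*Proof.* We give two priors and use whichever is harder. Write $u_x,v_z$ for the rows of $U,V$.

**The sign prior.** Assume $d_1\ge d_2$. Put
$$\nu=C\sqrt\ell,\qquad s=\max\{2S,10\Delta/\sqrt r\},\qquad \kappa=\frac{\Delta}{s\nu\sqrt r}\le0.1.$$
For $z\le r$, let $v_z=\pm\nu\sqrt r\,e_z$ with independent random signs. All other entries of $U$ and $V$ are independent signs. Let $\Omega$ contain the pairs $(x,z)$ with $z\le r$ and $u_x^\top v_z>0$. To plant a uniformly chosen $(x,z)\in\Omega$, multiply $U_{xz}$ by $1+\kappa$.

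By Hoeffding's inequality, except with probability $e^{-2\ell}$, we have $|\Omega|\ge d_1r/3$ and $|u_x^\top v_z|\le\nu\sqrt r/2$ for all $x$ and all $z>r$, before planting. The planted pair then has mean $s\nu\sqrt r+\Delta$, and every other mean is at most $s\nu\sqrt r$. Property 1 follows from (T2) and (T5).

Condition on the unplanted matrix and use it as $\mathbb Q_0$. Planting changes one entry by $\Delta$ and the rest of its row by at most $\Delta/\sqrt r$. The budgets of these two sets are $O(n/(d_1r))$ and $O(n/d_1)$. By (3), Lemma 4 applies when $n\le cd_1r/(\ell\Delta^2)$.

This already proves the proposition if $R\le C\ell$. Assume from now on that $R>C\ell$.

**The Gaussian prior.** Set
$$\gamma=\frac\Delta{\sqrt R},\qquad s=\frac{16\gamma}{\sqrt r},\qquad \rho=\frac12\sqrt{\frac Rr}. \tag{4}$$
Then $s\ge16S$, $\rho\le1/2$, $s\rho r=8\Delta$ and $r\ge C\ell$.

Under $\mathbb Q_0$, all entries of $U,V$ are independent standard Gaussians. Under $\mathbb Q_\omega$, with $\omega=(x^*,z^*)$, the vectors $u_{x^*}$ and $v_{z^*}$ instead have cross-covariance $\rho I$.

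Except with probability $e^{-2\ell}$, all rows have squared norm at most $2r$, and every entry of $F$ is within $Cs\sqrt{r\ell}\le\Delta$ of its expectation. That expectation is $8\Delta$ at $\omega$ and zero elsewhere. Each of $U,V$ is marginally a standard Gaussian matrix. So (T2) and (T5) give property 1, with constant incoherence and condition number.

Let $\mathcal G_1$ be the row of $\omega$ and $\mathcal G_2$ its column, both without $\omega$. Let $\mathcal G_3=\{\omega\}$. Their budgets are $O(n/d_1)$, $O(n/d_2)$ and $O(n/(d_1d_2))$. By (3), replacing the mean of $\omega$ by zero changes $\mathbb Ef_\omega$ by at most $C\Delta\sqrt{\ell n/(d_1d_2)}$ under either prior.

After this replacement, let the cross-covariance be $tI$ for $t\in[0,\rho]$. By (T4) and the chain rule,
$$\frac d{dt}\mathbb Ef_\omega=\mathbb E\sum_{x\ne x^*,\,z\ne z^*}s^2(u_x^\top v_z)\,\partial_{(x^*,z)}\partial_{(x,z^*)}f_\omega .$$
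The expected maximum of $|u_x^\top v_z|$ in this sum is at most $C\sqrt{r\ell}$. By Lemma 3, the total change over $[0,\rho]$ is at most
$$C\ell^{3/2}\rho s^2\sqrt r\,\frac n{\sqrt{d_1d_2}}\le C\ell^{3/2}\frac{n\Delta^2}{r\sqrt{Rd_1d_2}}.$$
Lemma 4 therefore applies when $n\le c\min\{d_1d_2,r\sqrt{Rd_1d_2}\}/(\ell^2\Delta^2)$. Together with the sign prior, this proves property 2. ∎

### A.5 Multi-Task Upper Bound

**Proof of Theorem 2(a).** Fix a phase, and condition on anchors $I,J$ that satisfy Lemma 1 for every task. Let $\sigma=\gamma\sqrt r$.

If $s_*<\sigma/(6L)$, every task core has norm below $\sigma/3$, so every $K^{[m]}$ is zero w.h.p. The estimates then do not depend on $\hat a,\hat b$. Lemma 2 with $e=e'=0$ shows that their error is $O(\epsilon)$. Assume from now on that $s_*\ge\sigma/(6L)$.

*The shared core.* Assumption 1 gives
$$|A_m^\top\phi(x)|^2=\mathbb E_zF_m(x,z)^2\le\mu rs_*^2,$$
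and likewise $|A_m\psi(z)|^2\le\mu rs_*^2$. Averaging the first bound over $m$ and using Assumption 2, we get $|\phi(x)|^2\le\mu^2k_1$. The second bound gives $|\Gamma_1^{-1/2}A_m\psi(z)|^2\le\mu^2k_1$.

Let $\Phi$ have rows $\phi(x)$ for $x\in I_1$, and let $H$ have rows $A_m\psi(z)$ for $(m,z)\in J_1$. Since $L_1\ge8\mu^2k_1\ell$, (T1) gives w.h.p.
$$\Phi^\top\Phi\succeq L_1I/2,\qquad H^\top H\succeq L_1\Gamma_1/2.$$
Condition on such anchors, on both sides. The nonzero singular values of $G^{(1)}=F(I_1,J_1)=\Phi H^\top$ are at least
$$\frac{L_1s_*}2\sqrt{\frac r{\mu k_1}}\ge\gamma\sqrt{k_1}.$$
Thus Lemma 2 applies to $G^{(1)}$ with $\beta=0$.

*The coefficients.* Let $p=\Phi(\Phi^\top\Phi)^{-1}\phi(x)$, so that $|p|\le1$. Let $D_m$ have columns $A_m\psi(z)$ for $z\in J$, and put $Q_m=H(H^\top H)^{-1}D_m$. The bound $V^\top V\preceq2LI$ in the proof of Lemma 1 gives
$$|D_mw|^2=\mathbb E_x(F_m(x,J)w)^2\le2Ls_*^2|w|^2.$$
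Hence $\|Q_m\|^2\le4\mu k_1L/(rL_1)\le1$. By construction,
$$F(x,J_1)=p^\top G^{(1)},\qquad F_m(I_1,J)=G^{(1)}Q_m,\qquad F_m(x,J)=p^\top G^{(1)}Q_m.$$

*Composition.* For a fixed unit vector $w$, apply Lemma 2 to $\hat g_x^\top K^{(1)}(\widehat Y_mw)$ with $q=Q_mw$. It shows that the error of $\hat a_{m,x}$ has level $C\gamma(1+\tau_1/\gamma)(1+\tau_2/\gamma)$. The same holds for $\hat b_{m,z}$ with $\tau_3,\tau_4$.

These two vectors and $K^{[m]}$ use disjoint pulls. A second application of Lemma 2, followed by (2), gives w.h.p.
$$|\widehat F_m(x,z)-F_m(x,z)|\le\epsilon+C\gamma\prod_{i=1}^4(1+\tau_i/\gamma)\le C_1\epsilon .$$

Each of the four blocks costs $\widetilde O_\mu(\Psi_R/\epsilon^2)$. The cores cost $\widetilde O_\mu(R(Mr^2+k_1^2+k_2^2)/\epsilon^2)$. Sum over phases as in Appendix A.2. ∎

### A.6 Multi-Task Lower Bound

**Proof of Theorem 2(b).** With equal sides, each three-block term of $\Psi_R$ is a weighted geometric mean of a two-block term and the four-block term. So $\Psi_R\asymp\Delta^2N_M$. Also $RMr^2$ and $Rk^2$ are at most $\sqrt R\,Mkr$ in the stated range. This proves the first claim.

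We bound each term of $N_M$ from below separately. For each, we give a prior that satisfies the assumptions with probability at least $0.9$ and on which any algorithm with too few pulls succeeds with probability at most $0.2$.

#### The outer terms

Suppose the tasks are copies of $q$ independent draws from Proposition 5, whose pull threshold is $n_0$. An algorithm with at most $qn_0/10$ pulls spends at most $n_0/10$ in expectation on some draw. Simulating the other draws and halting after $n_0$ pulls gives a single-task algorithm. So the multi-task algorithm succeeds with probability at most $0.1+0.1$.

All draws have property 1 except with probability $Me^{-\ell}$, and then $s_*^2\le C\ell s^2$. It remains to check diversity in two constructions.

*The term $\sqrt R\,Mkr$.* Use $k$ basis arms on each side and $q=M$ draws of size $k\times k$. Then $A_m=F_m/k$, and $A_mA_m^\top\succeq s^2U_mU_m^\top/(2k)$. The symmetric bound holds for $V_m$. It suffices to show that $\sum U_mU_m^\top$ and $\sum V_mV_m^\top$ are at least $MrI/2$.

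For Gaussian factors this is (T2). It is also (T2) for the sign factors $U_m$, since planting perturbs their concatenation by at most $0.1\sqrt M$ in norm. For the sign factors $V_m$, use (T1) with $\mathbb EV_mV_m^\top\succeq rI$, $\|V_m\|^2\le\nu^2kr$ and $M\ge Ck\ell^2$.

*The term $\sqrt R\,dk$.* Use $q=\lfloor k/r\rfloor$ draws of size $d\times d$, each repeated in at least $M/(2q)$ tasks. The shared features are the whitened rows of $[U_1\cdots U_q]$ and $[V_1\cdots V_q]$.

By (T2), their second moments before whitening satisfy $\Sigma,\Sigma'\succeq I/2$. For the sign prior, omit the first $r$ rows of the $V_j$ and treat planting as a perturbation. We have $A_m=s\Sigma^{1/2}\Pi_m\Sigma'^{1/2}$, where $\Pi_m$ projects on the block of task $m$. Both diversity matrices are therefore at least $s^2I/(8q)$.

#### The middle term

Let $n_*=R^{3/4}k\sqrt{Mdr}/\Delta^2$. We may assume that this is the largest term. We may also assume $R\ge C\ell$, since otherwise it is within a factor $C\ell^{1/4}$ of the outer terms.

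Use $\gamma,s,\rho$ from (4). For readability, the construction has parameters $r+1,k+1,d+1$. Applying it with $r-1,k-1,d-1$ and $\min\{R,r-1\}$ changes only constants.

**Step 1 (The priors).** Under $\mathbb Q_0$, draw independent standard Gaussian arrays
$$\phi_x,\psi_z\in\mathbb R^k,\qquad W_m,W'_m\in\mathbb R^{k\times r},\qquad \alpha_x,\alpha'_z\in\mathbb R,$$
for $x,z\in[d]$ and $m\in[M]$. Set
$$u_{m,x}=\frac{W_m^\top\phi_x}{\sqrt k},\qquad v_{m,z}=\frac{W_m'^\top\psi_z}{\sqrt k},\qquad F_m(x,z)=s\,(u_{m,x}^\top v_{m,z}+\alpha_x\alpha'_z).$$
The reference distributions are uniform on $[d]$. Add an arm $0$ on each side, with $\phi_0=\psi_0=0$ and $\alpha_0=\alpha'_0=\sqrt{\rho r/2}$. Every task then has a default pair with $F_m(0,0)=4\Delta$.

Fix $\omega=(m^*,x^*,z^*)\in\Omega=[M]\times[d]^2$. Write $\phi,\psi,W,W'$ for the variables it indexes, and put
$$\bar\phi=\phi/|\phi|,\qquad \bar\psi=\psi/|\psi|,\qquad u=W^\top\bar\phi,\qquad v=W'^\top\bar\psi.$$
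Under $\mathbb Q_0$, given $\phi,\psi$, the vectors $u,v$ are independent standard Gaussians. For $0\le t\le\rho$, let $\mathbb Q_t$ have density $e^\lambda$ relative to $\mathbb Q_0$, where
$$\lambda=\frac{t\,u^\top v-t^2(|u|^2+|v|^2)/2}{1-t^2}-\frac r2\log(1-t^2).$$
Set $\mathbb Q_\omega=\mathbb Q_\rho$, and write $\mathbb E_t$ for expectation under $\mathbb Q_t$.

This density gives $u,v$ cross-covariance $tI$. It preserves the laws of $(\phi,\psi)$, of $(\phi,W)$ and of $(\psi,W')$. All variables other than these four remain independent. Given $\phi,\psi$, the pair $(W,W')$ is Gaussian with
$$\operatorname{Cov}(W_{ij},W'_{i'j'})=t\,\mathbf 1\{j=j'\}\,\bar\phi_i\bar\psi_{i'}. \tag{5}$$

**Step 2 (The assumptions hold).** If $(m,x,z)\ne\omega$, at least one of $W_m,\phi_x,\psi_z$ is independent of all other variables. Given those others, $u_{m,x}^\top v_{m,z}$ is a centered Gaussian, possibly zero. Its standard deviation is at most, respectively,
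$$|\phi_x||v_{m,z}|/\sqrt k,\qquad \|W_m\||v_{m,z}|/\sqrt k,\qquad \|W'_m\||u_{m,x}|/\sqrt k. \tag{6}$$

By Gaussian concentration and (T2), the following hold together with probability at least $0.99$.

- All $|u_{m,x}|^2+\alpha_x^2$ and $|v_{m,z}|^2+\alpha_z'^2$ are at most $Cr$.
- The planted mean is at least $6\Delta$. Apart from it and the default pairs, all means are at most $C\gamma\sqrt\ell\le\Delta$.
- The empirical second moment of $(\phi_x,\alpha_x)$, each $W_m^\top W_m/k$, and $\sum_mW_mW_m^\top/(Mr)$ have eigenvalues in $[1/2,2]$. The same holds on the right side.

So the instance has gap $\Delta$, and $\omega$ is the best pair of its task. By (T5), all task singular values lie in $[s/4,4s]$ and the incoherence is constant. After whitening the shared features $(\phi_x,\alpha_x)$ and $(\psi_z,\alpha'_z)$, both diversity matrices are at least $s^2rI/(16k)$.

**Step 3 (Budgets).** Classify the actions $(m,x,z)$ by the coordinates they share with $\omega$.

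| Set | Shared coordinates | Budget, up to a constant |
|---|---|---|
| $\mathcal G_X$ | the left arm only | $n/d$ |
| $\mathcal G_Z$ | the right arm only | $n/d$ |
| $\mathcal G_T$ | the task only | $n/M$ |
| $\mathcal G_4$ | exactly two | $n/(Md)+n/d^2$ |
| $\mathcal G_5$ | all three | $n/(Md^2)$ |

Write $Y\prec y$ if, under every $\mathbb Q_t$, the maximum of $|Y|$ over its indices has $L^8$ norm at most $\ell^Cy$. There are $e^{O(\ell)}$ index values, so it suffices to bound individual moments of order $8\ell$. By (6),
$$u_{m,x}^\top v_{m,z}\prec\sqrt r\qquad\text{for }(m,x,z)\ne\omega. \tag{7}$$

Let $f=f_\omega$. Replace the means on $\mathcal G_4\cup\mathcal G_5$ by zero. By (3) and (7), this changes $\mathbb Ef$ under either prior by at most
$$\ell^C\Big(\gamma\sqrt{n/(Md)+n/d^2}+\Delta\sqrt{n/(Md^2)}\Big). \tag{8}$$
Now, among $\phi,\psi,W,W'$, the means on $\mathcal G_X$ depend only on $\phi$. Those on $\mathcal G_Z$ depend only on $\psi$, and those on $\mathcal G_T$ only on $(W,W')$. No other mean depends on any of the four.

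**Step 4 (Interpolation in the task factors).** By (T4) and (5),
$$\frac d{dt}\mathbb E_tf=\mathbb E_t\sum_{i,i',j}\bar\phi_i\bar\psi_{i'}\,\partial_{W_{ij}}\partial_{W'_{i'j}}f.$$
For $b=(m^*,x,z)\in\mathcal G_T$, write $\phi_b,\psi_b,u_b,v_b$ for $\phi_x,\psi_z,u_{m^*,x},v_{m^*,z}$. The mean of $b$ is $(s/k)\phi_b^\top WW'^\top\psi_b$ plus a constant. The chain rule gives
$$\frac d{dt}\mathbb E_tf=\mathbb E_t\Big[\frac{s^2}k\sum_{b,b'}(v_b^\top u_{b'})(\phi_b^\top\bar\phi)(\psi_{b'}^\top\bar\psi)\,\partial_b\partial_{b'}f+\frac{sr}k\sum_b(\phi_b^\top\bar\phi)(\psi_b^\top\bar\psi)\,\partial_bf\Big]. \tag{9}$$

**Step 5 (Integration by parts in the arm features).** Define
$$\chi(y)=e^{y^2/2}\int_y^\infty e^{-w^2/2}\,dw\le1/y.$$
The gradient of $\chi(|\phi|)e^{-|\phi|^2/2}$ is $-\bar\phi\,e^{-|\phi|^2/2}$.

Each summand in (9) has the form $(\xi^\top\bar\phi)(\xi'^\top\bar\psi)\,g$. Here $\xi,\xi'$ are features of arms other than $x^*,z^*$, and $g$ is a derivative of $f$ times a coefficient that does not involve $\phi,\psi$. Let $D$ differentiate in $\phi$ along $\xi$, and let $D'$ differentiate in $\psi$ along $\xi'$. Write $\mathbb E_t[\cdot]=\mathbb E_0[e^\lambda\,\cdot]$ and integrate by parts in $\phi$ and $\psi$, holding all other variables fixed:
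$$\mathbb E_t\big[(\xi^\top\bar\phi)(\xi'^\top\bar\psi)g\big]=\mathbb E_t\Big[\chi(|\phi|)\chi(|\psi|)\big(DD'g+D\lambda\,D'g+D'\lambda\,Dg+(D\lambda\,D'\lambda+DD'\lambda)g\big)\Big]. \tag{10}$$
There is no boundary term. For fixed $W,W'$, the function $e^\lambda g$ is bounded, and its derivatives have only the integrable singularities $1/|\phi|$ and $1/|\psi|$.

We bound the coefficients in (10). First, $k\ge C\ell$ gives $\chi(|\phi|),\chi(|\psi|)\prec k^{-1/2}$.

Second, for $\xi=\phi_x$, the chain rule gives
$$Dg=\sum_{a=(m,x^*,z)\in\mathcal G_X}s\,(u_{m,x}^\top v_{m,z})\,\partial_ag.$$
By (7), these coefficients are $\prec\gamma$. They do not involve $\phi$ or $\psi$. The same holds for $D'$ on $\mathcal G_Z$.

Third, $Du=W^\top(I-\bar\phi\bar\phi^\top)\xi/|\phi|$, and similarly for $D'v$. Therefore
$$D\lambda=\frac{t\,(Du)^\top(v-tu)}{1-t^2},\qquad D'\lambda=\frac{t\,(D'v)^\top(u-tv)}{1-t^2},\qquad DD'\lambda=\frac{t\,(Du)^\top D'v}{1-t^2}.$$
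Given $\phi,\psi,W,W'$, the vectors $Du$ and $D'v$ are independent centered Gaussians. Their covariances have norms at most $\|W\|^2/|\phi|^2\prec1$ and $\|W'\|^2/|\psi|^2\prec1$. So $D\lambda$, $D'\lambda$ and $DD'\lambda$ are all $\prec\sqrt r$.

**Step 6 (Total samples).** Substituting (10) into (9) gives eight sums of derivatives of $f$, each of order at most four. Each has one or two indices in $\mathcal G_T$, and at most one in each of $\mathcal G_X$ and $\mathcal G_Z$. Apply Lemma 3 to each sum with the latent variables fixed, and then apply Hölder's inequality. This gives
$$\Big|\frac d{dt}\mathbb E_tf\Big|\le\ell^C\,\frac{\big(\gamma\sqrt{n/d}+\sqrt r\big)^2}k\left(\frac{s^2\sqrt r}k\,\frac nM+\frac{sr}k\sqrt{\frac nM}\right). \tag{11}$$

Put
$$y_1=\frac{\gamma^2n_*}{dk},\qquad y_2=\frac{\gamma^2n_*}{Mkr},\qquad\text{so that}\qquad y_1y_2=R^{-1/2}.$$
Since the middle term is the largest, $y_1,y_2\ge R^{-1/2}\ge r/k$. Consequently $y_1,y_2\le1$.

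Take $n=\zeta n_*$ with $\zeta\le1$. Integrating (11) over $[0,\rho]$ and using (4), the total change in $\mathbb E_tf$ is at most
$$\ell^C\sqrt R\,\big(\zeta y_1+r/k\big)\big(\zeta y_2+\sqrt{\zeta y_2r/k}\big)\le4\ell^C\sqrt{\zeta R}\,y_1y_2=4\ell^C\sqrt\zeta .$$
Also $\gamma^2n\le\zeta dk$, $\Delta^2=R\gamma^2$ and $R\le k\le\min\{d,M\}$. Hence (8) is at most $3\ell^C\sqrt\zeta$.

For $\zeta=c\,\ell^{-C}$ with suitable constants, the hypothesis of Lemma 4 holds. An algorithm with at most $cn_*/\ell^C$ pulls therefore outputs the planted pair with probability at most $0.03$. Together with Step 2, this proves the bound for the middle term and completes the proof of Theorem 2. ∎

## B Table of Notations

| Notation | Meaning |
|---|---|
| $\Delta$ | Gap between the best pair and every other pair of a task |
| $\mu$, $S$ | Incoherence and diversity constant; lower bound on nonzero singular values |
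| $R(\epsilon)$ | $\epsilon^2/(rS^2)$, clipped to $[1,r]$ |
| $\gamma$ | $\epsilon/\sqrt R$ in the upper bounds; $\Delta/\sqrt R$ in the lower bounds |
| $P_i$, $\tau_i$ | Size and measurement level of block $i$ |
| $\Psi_R$ | Cost of a product of blocks, times $\epsilon^2$ |
| $G$, $K$ | Core and its estimated inverse |
| $\ell$ | Logarithmic factor |
| $\omega$, $\rho$ | Planted action and planted correlation |
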